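\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tS}{\tilde{\Sigma}}
\newcommand{\ts}{\tilde{\sigma}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Model-Preserving Covariation\\ for Gaussian Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

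\begin{document}
\maketitle

\begin{abstract}
When one entry of the covariance matrix of a Gaussian Bayesian network is varied, other entries must covary if the graph is to remain valid. Several schemes achieve this, and we ask which covariation stays closest to the original distribution in Kullback-Leibler divergence. The crudest scheme, total covariation, rescales the whole matrix and has a divergence proportional to the number $n$ of variables. Our main result is that, in the worst case, no efficient scheme improves on it by any constant factor unless P${}={}$NP. For every $\eps>0$ it is NP-hard to distinguish networks which admit a covariation of divergence at most $n^{\eps}$ from networks in which every covariation has at least $1-\eps$ times the divergence of total covariation. This holds even for bounded treewidth. We also determine exactly the graphs on which optimal covariations of variances and edge covariances are always unique: any two parents of a vertex must be adjacent or have no common ancestor. On these graphs the optimum solves a convex program, and on all others no optimal scheme is continuous. Small variations of such entries reduce to convex programs on every graph, within an explicit range that does not depend on $n$. For non-adjacent variables even arbitrarily small variations are hard.
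\end{abstract}

\section{Introduction}

A Bayesian network (BN) is rarely trusted before its numerical inputs have been questioned. In a \emph{sensitivity analysis} the user moves a parameter to another plausible value and asks how far the joint distribution has moved as a result. The parameters are tied together by constraints, so some of the others have to follow, or \emph{covary}. The answer therefore depends on the covariation scheme, and a scheme which changes more than it needs to exaggerates the effect of the variation.

For discrete BNs there is a canonical choice. Proportional covariation rescales the remaining probabilities of the same conditional distribution, and it minimizes several measures of dissimilarity among the ways of covarying them \citep{CD05,LGS17}. For Gaussian BNs the established methods add a perturbation to the covariance matrix and report the Kullback-Leibler (KL) divergence \citep{GMS07}. The perturbed matrix usually violates the conditional independences of the graph.

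\citet{GL20} repaired this defect by multiplying further entries by the same factor as the entry of interest. They called the resulting total, partial, row-based and column-based covariations \emph{model-preserving}. None of these had the smallest divergence throughout their examples, and only total covariation was guaranteed to return a covariance matrix. \citet{L26} has since characterized the entrywise multipliers which preserve one conditional independence statement or a decomposable model. These results say which covariations are allowed. To our knowledge it has remained open which one is best, that is, whether Gaussian BNs have a counterpart of proportional covariation.

We address this question by minimizing the KL divergence over \emph{all} covariance matrices of the model which have the requested entry. Our main result, Theorem~\ref{thm:main}, shows that a general and efficient counterpart does not exist, even approximately, unless P${}={}$NP. Every polynomial-time scheme has inputs on which it does essentially no better than rescaling all $n$ variables, although it would have sufficed to change $n^{\eps}$ of the conditional distributions. For the decrease of a variance, total covariation is within a factor $n$ of the optimum, and the factor $n^{1-\eps}$ is out of reach. This is so although inference in Gaussian BNs is only linear algebra.

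Three further results locate the difficulty. Theorem~\ref{thm:dich} characterizes the graphs which do have a canonical optimal covariation. They include all polytrees and decomposable models. Theorem~\ref{thm:small} finds the optimum on every graph when a variance or the covariance along an edge is varied by a moderate amount. Theorem~\ref{thm:nonedge} shows that no such guarantee is available for the other entries, in directed or in undirected models.

The closest complexity result we know is that of \citet{KG08}, who proved that tuning a prescribed set of parameters of a discrete BN is NP$^{\mathrm{PP}}$-complete, and NP-complete on polytrees. Their reductions store truth tables in the network and keep them fixed. In our problem all relations are linear and every parameter may move. \citet{BFKR22} obtain tight sensitivity bounds over KL neighbourhoods which either drop the graph or perturb a single conditional distribution. The techniques that we borrow from other areas are credited where they are used.

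\section{Gaussian Graphical Models and Covariation}

This section fixes the notation and states the optimization problem.

\subsection{Directed and Undirected Models}

Let $\G$ be a directed acyclic graph (DAG) on $[n]=\{1,\dots,n\}$, numbered so that the parent sets satisfy $\pa(v)\subseteq[v-1]$. Every vertex counts as its own ancestor.

\begin{definition}
The \emph{Gaussian BN model} $\M_\G$ is the set of covariance matrices $\Sigma=(\sigma_{ij})$ of the random vectors $Y$ given by
\[
Y_v=\beta_v^\top Y_{\pa(v)}+\sqrt{\omega_v}\,\xi_v,\qquad v\in[n],
\]
where $\beta_v\in\R^{\pa(v)}$, $\omega_v>0$ and the $\xi_v$ are independent standard Gaussians.
\end{definition}

The parameters $(\beta,\omega)$ and the matrix $\Sigma$ determine each other, and $\M_\G$ is relatively closed in the positive definite cone. Variables without a common ancestor are independent throughout the model. The \emph{moral graph} of $\G$ is obtained by joining any two parents of a vertex and dropping the directions. The model of an \emph{undirected} graph consists of the positive definite matrices whose inverse vanishes at all pairs of distinct non-adjacent vertices.

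\subsection{The KL Divergence}

Let $\phi(x)=(x-1-\log x)/2$, a convex function whose minimum is $\phi(1)=0$. The KL divergence between centered Gaussians with covariance matrices $\tS$ and $\Sigma$ is
\begin{equation}\label{eq:KL}
\KL(\tS\|\Sigma)=\frac12\Bigl(\tr(\Sigma^{-1}\tS)-n-\log\det(\Sigma^{-1}\tS)\Bigr)=\sum_{k=1}^n\phi(\lambda_k),
\end{equation}
where the $\lambda_k$ are the eigenvalues of $\Sigma^{-1}\tS$. As in \citet{GL20}, the varied distribution is the first argument. As a function of $\tS$, the divergence is convex and has compact sublevel sets.

Suppose that $\Sigma,\tS\in\M_\G$ have parameters $(\beta,\omega)$ and $(\tilde\beta,\tilde\omega)$. From now on $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote covariance and standard deviation \emph{under $\tS$}, and $|\cdot|$ is the Euclidean norm. Put $d_v=\tilde\omega_v/\omega_v$ and $u_v=(\tilde\beta_v-\beta_v)^\top Y_{\pa(v)}/\sqrt{\omega_v}$. Under $\tS$ we have
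\begin{equation}\label{eq:resid}
Y_v=\beta_v^\top Y_{\pa(v)}+\sqrt{\omega_v}\,\bigl(u_v+\sqrt{d_v}\,\xi_v\bigr).
\end{equation}
The trace in equation (\ref{eq:KL}) equals $\sum_v(\|u_v\|^2+d_v)$ and the determinant equals $\prod_vd_v$. This gives the chain rule
\begin{equation}\label{eq:chain}
\KL(\tS\|\Sigma)=\sum_{v=1}^n\Bigl(\phi(d_v)+\tfrac12\|u_v\|^2\Bigr).
\end{equation}

\subsection{Optimal Covariation}

\begin{definition}
A \emph{variation} of $\Sigma\in\M_\G$ prescribes new values $t_{ij}$ for some of its entries. A \emph{covariation} is a matrix $\tS\in\M_\G$ with $\ts_{ij}=t_{ij}$ at these positions. It is \emph{optimal} if it minimizes $\KL(\tS\|\Sigma)$ among all covariations. For a \emph{one-way} variation $\sigma_{ij}\mapsto t$ we denote the minimum by $\opt_{ij}(\Sigma,t)$.
\end{definition}

By compactness an optimal covariation exists as soon as some covariation does. Every positive definite output of a model-preserving multiplier is a covariation in this sense. In particular, for $\delta>0$ the variation $\sigma_{ij}\mapsto\delta\sigma_{ij}$ always has the \emph{total covariation} $\tS=\delta\Sigma$, whose divergence is $n\phi(\delta)$ \citep{GL20}. Since marginalization cannot increase the divergence, for a variance we obtain
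\begin{equation}\label{eq:bounds}
\phi(\delta)\le\opt_{jj}(\Sigma,\delta\sigma_{jj})\le n\phi(\delta).
\end{equation}
We call the variances and the covariances of adjacent vertices the \emph{local entries} of $\Sigma$.

\begin{example}\label{ex:jeffrey}
Change the marginal distribution of $Y_j$ and keep the conditional distribution of the other variables given $Y_j$. The result is
\begin{equation}\label{eq:jeffrey}
\tS=\Sigma+(\delta-1)\,\Sigma_{[n],j}\Sigma_{j,[n]}/\sigma_{jj},
\end{equation}
with divergence $\phi(\delta)$. Only the $(j,j)$ entry of the inverse has changed, so this is an optimal covariation in every undirected model. More generally, the closest Gaussian with prescribed covariances differs from the original only in the same positions of the inverse \citep{C75,SK86}. Local entries of undirected models therefore pose no difficulty.
\end{example}

\begin{example}\label{ex:star}
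Let $Y_n=(n-1)^{-1/2}(Y_1+\dots+Y_{n-1})+\mu\xi_n$, where $Y_1,\dots,Y_{n-1}$ are roots of unit variance. For $j=n$ and $\delta\neq1$, the matrix (\ref{eq:jeffrey}) correlates the roots and leaves the model. By equations (\ref{eq:resid}) and (\ref{eq:chain}), a covariation of bounded divergence must give the roots the average variance $\delta+O(\mu)$. By Jensen's inequality the optimum thus tends to $(n-1)\phi(\delta)$ as $\mu\to0$.
\end{example}

Both bounds in equation (\ref{eq:bounds}) are therefore essentially attained.

\section{Networks with a Canonical Covariation}

We first identify the graphs on which the optimum is always unique.

\begin{definition}
A DAG is \emph{semi-perfect} if any two parents of a vertex are adjacent or have no common ancestor.
\end{definition}

The class contains the perfect DAGs, which represent decomposable models. It also contains all polytrees and the simple DAGs of \citet{GPP93}.

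Let $x$ be a vector of values for the local entries. Let $M_v(x)$ be the symmetric matrix indexed by $\pa(v)\cup\{v\}$ which has these values in the local positions and zeros elsewhere. Write $b_v=(-\beta_v^\top,1)^\top$, and let $e_v$ be the coordinate vector of $v$.

\begin{proposition}\label{prop:convex}
Let $\G$ be semi-perfect and $\Sigma\in\M_\G$. If a variation of any set of local entries has a covariation, then it has exactly one optimal covariation. The local entries $x$ of this matrix are found from the convex program
\begin{equation}\label{eq:program}
\begin{aligned}
\text{minimize}\quad&\sum_{v=1}^n\bigl(b_v^\top M_v(x)\,b_v/\omega_v-\log s_v\bigr)\\
\text{subject to}\quad&M_v(x)\succeq s_ve_ve_v^\top\ \text{ and }\ s_v>0\ \text{ for all }v,\\
&x_{ij}=t_{ij}\ \text{ at the varied positions.}
\end{aligned}
\end{equation}
\end{proposition}

This is a determinant maximization problem \citep{VBW98} with one matrix constraint per vertex. Its derivation in Appendix~\ref{app:convex} combines two known ideas. Local entries are coordinates on $\M_\G$ \citep{BR12}, and a conditional entropy is a concave function of the corresponding marginal \citep[see][]{GJ07}. The next result shows that the condition on the graph cannot be relaxed at all.

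\begin{theorem}\label{thm:dich}
The following are equivalent for a DAG $\G$.
\begin{enumerate}
\item[(i)] $\G$ is semi-perfect.
\item[(ii)] For all $\Sigma\in\M_\G$, every variation of local entries has at most one optimal covariation.
\item[(iii)] For all $\Sigma\in\M_\G$, $j\in[n]$ and $\delta>0$, the variation $\sigma_{jj}\mapsto\delta\sigma_{jj}$ has exactly one optimal covariation.
\item[(iv)] For all $j\in[n]$ and $\delta>0$, an optimal covariation for $\sigma_{jj}\mapsto\delta\sigma_{jj}$ can be chosen to depend continuously on $\Sigma\in\M_\G$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:dich}. In words, on any other graph an optimal scheme must return very different answers for some networks which are arbitrarily close. The cause is that a cheap way to inflate the variance of a child is to correlate its parents. If they are not adjacent, the correlation has to be routed through other vertices, and there is more than one way to do so.

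\section{Small Variations in General Networks}

On a general graph convexity survives near the original distribution, and the size of this region does not shrink with $n$.

Let $\T$ be the set of lower triangular matrices with positive diagonal. The map $T\mapsto\Sigma(T)=(T^\top T)^{-1}$ is a homeomorphism from $\T$ onto the positive definite cone. The model $\M_\G$ is the image of the convex set $\T_\G$ on which $T_{vu}=0$ for all $u\notin\pa(v)\cup\{v\}$.

\begin{lemma}\label{lem:radius}
Let $\Sigma_*$ be positive definite and $0\le c<\frac12\log\frac98$. The function $f(T)=\KL(\Sigma(T)\|\Sigma_*)$ has a convex sublevel set $\{T\in\T: f(T)\le c\}$ and is strictly convex on it.
\end{lemma}

A related convexity region for linear covariance models was found by \citet{ZUR17}. To apply the lemma, let $\tau(\tS)=(\ts_{ij}-\sigma_{ij})/\sqrt{\sigma_{ii}\sigma_{jj}}$ be the size of the variation on the correlation scale, and put
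\[
L_\theta(\tS)=\KL(\tS\|\Sigma)-\theta\,\tau(\tS)/2 .
\]
Let $w_j=\omega_j/\sigma_{jj}$ be the fraction of the variance of $Y_j$ which its parents leave unexplained.

\begin{theorem}\label{thm:small}
Let $\G$ be any DAG, $\Sigma\in\M_\G$ and $i\in\pa(j)\cup\{j\}$. For $|\theta|\le2/5$, the set $\{T\in\T_\G:L_\theta(\Sigma(T))\le0\}$ is convex and $L_\theta(\Sigma(T))$ is strictly convex on it. The minimizer $\tS(\theta)$ is the unique optimal covariation for $\sigma_{ij}\mapsto\ts_{ij}(\theta)$. The function $\ts_{ij}(\theta)$ is continuous and non-decreasing, and it takes every value $t$ with
\[
|t-\sigma_{ij}|\le\frac{w_j}{10}\sqrt{\sigma_{ii}\sigma_{jj}}.
\]
\end{theorem}

Both results are proved in Appendix~\ref{app:small}. In this range the global optimum is thus obtained by a one-dimensional search over convex programs, for each of which the original network is a feasible starting point.

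\section{Large Variations in General Networks}

We now come to the main result, which concerns variations by a fixed factor.

\subsection{Total Covariation Cannot Be Improved}

A network is given as input by its graph and its rational parameters.

\begin{theorem}\label{thm:main}
Fix $\eps\in(0,1)$ and a positive rational $\delta\neq1$. Given a Gaussian BN on $n$ vertices and an edge $i\to j$, it is NP-hard to distinguish the two cases
\[
\opt_{ij}(\Sigma,\delta\sigma_{ij})\le n^{\eps}
\qquad\text{and}\qquad
\opt_{ij}(\Sigma,\delta\sigma_{ij})\ge(1-\eps)\,n\phi(\delta).
\]
If $\delta<1$, the same holds for a variance, that is for $i=j$. Both statements remain true for networks with $O(1/\eps)$ parents per vertex, under either one of the following further restrictions:
\begin{enumerate}
\item[(a)] the eigenvalues of $\Sigma$ lie between $n^{-C}$ and $n^{C}$, for an absolute constant $C$;
\item[(b)] the moral graph has treewidth $O(1/\eps)$.
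\end{enumerate}
\end{theorem}

Since total covariation always achieves $n\phi(\delta)$, even the leading constant in the second case is best possible. Restriction (a) shows that the hardness is not caused by exponentially large numbers, and (b) that it is not caused by dense graphs.

\begin{corollary}\label{cor:main}
Fix $\eps$ and $\delta$ as above and suppose that $\mathrm{P}\neq\mathrm{NP}$.
\begin{enumerate}
\item Every polynomial-time covariation scheme for $\sigma_{ij}\mapsto\delta\sigma_{ij}$ has infinitely many inputs on which the optimum is at most $n^\eps$ and its own divergence is at least $(1-\eps)n\phi(\delta)$.
\item For variances and $\delta<1$, total covariation is within a factor $n$ of the optimum, and no polynomial-time scheme is always within a factor $n^{1-\eps}$.
\item Given a radius $\eta$, the worst-case change $\max\{|\ts_{ij}-\sigma_{ij}|:\tS\in\M_\G,\ \KL(\tS\|\Sigma)\le\eta\}$ cannot be approximated within a factor $n^{1/2-\eps}$ in polynomial time.
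\end{enumerate}
\end{corollary}

We next describe the networks behind these results. The proofs are in Appendices~\ref{app:yes} to~\ref{app:main}.

\subsection{The Hard Networks}\label{sec:construction}

Start from a normalized sum $S$ of very many roots, as in Example~\ref{ex:star}, and a child $Z$ which is almost equal to $S$. The covariance of $S$ and $Z$ can be changed by rescaling all the roots, which is expensive. It can also be changed by sending a copy of $S$ to $Z$ along a side channel. At each stage of this channel a very large interference is added, which can be subtracted again only if two other variables are proportional. These proportionalities express an NP-hard system of equations. The idea of forcing linear relays to solve a combinatorial problem appears in network coding \citep{LL04}. The additional difficulty here is that the covariation may alter every equation of the network and reduce every noise variance, with a budget of order $n$.

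We reduce from the problem of deciding whether integer equations
\begin{equation}\label{eq:signs}
a_k^\top s=a_{k0},\qquad k\in[r],
\end{equation}
have a solution $s\in\{-1,1\}^p$. For restriction (a) we use monotone one-in-three satisfiability, in which every equation reads $s_{l}+s_{l'}+s_{l''}=-1$. For restriction (b) we use the partition problem, in which $r=1$ and $a_{10}=0$. Both are NP-complete \citep{GJ79}. Let $m\ge p,r$ be the bit length of the instance, which we may assume to be large. Put $q=2p+r$ and $\alpha=1+\max_k\sum_{l=0}^p|a_{kl}|$. Asymptotic notation refers to $m\to\infty$, with constants that may depend on $\eps$ and $\delta$.

We need a rational $L\times(q+2)$ matrix $H$ with orthonormal columns. In case (b) we take $L=q+2$ and $H=I$. In case (a) we take $H$ to be $L^{-1/2}$ times a sign matrix in which the entries of a uniformly random row are unbiased and four-wise independent. Such a matrix can be constructed in polynomial time with $L=O(m^2)$ a power of four \citep{ABI86}. Set
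\[
D=\lceil3/\eps\rceil,\qquad M=m^{2\lceil2/\eps\rceil},\qquad N=\bigl(D\lceil\sqrt L\,\rceil\bigr)^2M .
\]

The network has three kinds of variables. A \emph{root} has no parents and variance one. A \emph{free} vertex has parents, but has $\beta_v=0$ and $\omega_v=1$. A \emph{rigid} variable computes a prescribed linear form, and we write $X\approx X^\circ$ if $X$ is rigid with form $X^\circ$. The form is accumulated along a chain of partial sums which ends in $X$. Each vertex of the chain has conditional variance $\mu^2$, and its parents are the previous partial sum, if any, and the next $D$ terms (or as many as remain). The variables are as follows.
\begin{enumerate}
\item \emph{Signal.} There are $N$ roots, and $S\approx N^{-1/2}\cdot(\text{their sum})$.
\item \emph{Noise bank.} There are $L$ further blocks of $M$ roots, with $V_l\approx M^{-1/2}\cdot(\text{sum of block }l)$. The vector $R=(R_1,\dots,R_q,P,P')^\top$ is given by $R\approx H^\top V$.
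\item \emph{Unknowns.} For $l\in[p]$, the free vertex $U_l$ has the parent $P$ and the free vertex $U_l'$ has the parent $P'$.
\item \emph{Tests.} There are $q$ pairs $(A_k,B_k)$ of rigid variables. For $l=1,\dots,p$ in turn we take the two pairs
\[
(A,B)\approx(P+P',\;U_l+U_l')\qquad\text{and}\qquad(A,B)\approx(P+U_l',\;U_l+P').
\]
They are followed by one pair $(A,B)\approx(P',\;\sum_{l=1}^pa_{kl}U_l-a_{k0}P)$ for each equation in (\ref{eq:signs}).
\item \emph{Channel.} Write $F_0$ for $mS$. For $k\in[q]$, let $C_k\approx F_{k-1}+R_k+WB_k$, and let $F_k$ be a free vertex with parents $C_k$ and $A_k$.
\item \emph{Output.} Finally, $Z\approx S+F_q/m$.
\end{enumerate}
Since $LM\le N/D^2$, the number $n$ of vertices satisfies
\begin{equation}\label{eq:size}
N\le n\le(1+1/D)(N+LM)+O(m^3)\le(1+2/D)N .
\end{equation}
In particular $n=O(LM)$ is polynomial in $m$, with $n\ge m^6$ and $n^\eps\ge m^4$. Put $\Gamma=n$ in case (a) and $\Gamma=2^{m^2}$ in case (b), so that $n,\alpha\le\Gamma$. The remaining parameters are
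\[
W=\Gamma^{10}\qquad\text{and}\qquad\mu=\Gamma^{-12}.
\]
The network can be written down in polynomial time. Its covariance matrix has $\sigma_{SZ}=\sigma_{SS}=1+O(1/n)$ and $\sigma_{ZZ}=1+o(1)$.

\begin{lemma}\label{lem:yes}
If the equations (\ref{eq:signs}) have a solution, then $\sigma_{SZ}\mapsto\delta\sigma_{SZ}$ has a covariation of divergence $O(m^3)$ which changes only the conditional distributions of the $O(m)$ free vertices. For $\delta<1$ so does $\sigma_{ZZ}\mapsto\delta\sigma_{ZZ}$.
\end{lemma}

\begin{lemma}\label{lem:no}
Suppose that the equations (\ref{eq:signs}) have no solution. Let $\tS\in\M_\G$ satisfy $\KL(\tS\|\Sigma)\le n\phi(\delta)$, and let $\bar d$ be the average variance of the $N$ signal roots under $\tS$. Then
\[
\ts_{SZ}=\bar d+O(1/n)\qquad\text{and}\qquad\ts_{ZZ}\ge\bar d-O(1/n).
\]
\end{lemma}

In words, without a solution the channel is useless, and the variation has to be achieved by rescaling the roots.

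\section{Covariances of Non-Adjacent Variables}

Example~\ref{ex:jeffrey} and Theorem~\ref{thm:small} concern local entries. For the other entries neither an undirected graph nor a small variation is of help.

\begin{theorem}\label{thm:nonedge}
Fix $\eps>0$. Consider one-way variations $\sigma_{ij}\mapsto t$ in which $i$ and $j$ are not adjacent, $\Sigma$ is within $\eps$ of the identity in operator norm, and $\opt_{ij}(\Sigma,t)\le\eps$. Both for BNs and for undirected models, it is NP-hard to approximate $\opt_{ij}(\Sigma,t)$ to inverse polynomial relative error. Under the Exponential Time Hypothesis, no polynomial-time algorithm approximates it within any constant factor.
\end{theorem}

The Exponential Time Hypothesis states that 3-SAT has no subexponential algorithm. The proof in Appendix~\ref{app:nonedge} shows that the cheapest way to create a small covariance between two independent variables can reveal the $2\to4$ norm of an arbitrary matrix. The hardness of this norm is due to \citet{BBHKSZ12}.

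\section{Illustrations}

Two networks on four vertices can be solved by hand.

\subsection{A Network of G\"orgen and Leonelli}

The first illustration in \citet{GL20} has the edges $1\to2\to3$ and $1,2,3\to4$, and the covariance matrix
\[
\Sigma=\begin{pmatrix}1&2&2&7\\2&5&5&17\\2&5&6&19\\7&17&19&63\end{pmatrix}.
\]
The model is defined by $\sigma_{12}\sigma_{23}=\sigma_{22}\sigma_{13}$. Among the schemes compared there, total covariation had the smallest divergence, namely $4\phi(\delta)$. For $\sigma_{22}\mapsto\delta\sigma_{22}$, the matrix (\ref{eq:jeffrey}) multiplies all four entries in the defining equation by $\delta$. It is therefore a covariation, and by equation (\ref{eq:bounds}) it is optimal, with a quarter of the divergence of total covariation. The graph is not semi-perfect, however, because of the parents $1$ and $3$ of vertex $4$. By the proof of Theorem~\ref{thm:dich}, large variations of $\sigma_{44}$ have no continuous optimal scheme on this graph.

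\subsection{A Network with Two Optimal Covariations}

Take the edges $1\to2\to4$ and $1\to3\to4$. Let $Y_1,Y_2,Y_3$ be independent standard Gaussians and $Y_4=Y_2+Y_3+\xi_4$, so that $\sigma_{44}=3$. We minimize $\KL(\tS\|\Sigma)-\ts_{44}/6$ over the model using equation (\ref{eq:chain}). The best choice at vertex $4$ is $\tilde\beta_4=(3/2,3/2)^\top$ and $d_4=3/2$. If $c_2$ and $c_3$ are the new coefficients on the edges leaving vertex $1$, what remains is, up to a constant,
\[
\phi(d_1)+\tfrac14d_1(c_2-c_3)^2+\bigl(\phi(d_2)-\tfrac14d_2\bigr)+\bigl(\phi(d_3)-\tfrac14d_3\bigr).
\]
The minimizers have $d_1=1$, $d_2=d_3=2$ and $c_2=c_3=c$ with $c$ arbitrary. They give $\ts_{44}=21/2+9c^2$. So for each $\delta>7/2$ the variation $\sigma_{44}\mapsto\delta\sigma_{44}$ has exactly two optimal covariations, with $c=\pm\sqrt{(\delta-7/2)/3}$. They disagree about the sign of the effect of $Y_1$ on every other variable.

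\section{Discussion}

Our results suggest how a model-preserving analysis of local entries can proceed. On a semi-perfect graph, the program (\ref{eq:program}) gives the optimal covariation for one-way and multi-way variations alike, and its output is always positive definite. On any other graph, Theorem~\ref{thm:small} gives the optimum for moderate one-way variations. For larger variations heuristics may well succeed on particular networks, but Theorem~\ref{thm:main} shows that their worst-case guarantee cannot beat that of total covariation.

The hard networks contain nearly deterministic vertices, and this is unavoidable. By equation (\ref{eq:scale}) below, rescaling the equation of $Y_j$ alone costs $O(1/w_j)$ for fixed $\delta$. An optimum of order $n$ thus requires $w_j=O(1/n)$.

Some questions remain open. Theorem~\ref{thm:main} covers both directions for edge covariances, but only decreases for variances. We do not know whether restrictions (a) and (b) can be imposed together. We have also not treated the divergence with its arguments exchanged, or the Frobenius norm.

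\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:convex}}\label{app:convex}

Let $\mathcal X$ be the set of all $x$ which satisfy the matrix constraints in (\ref{eq:program}) for some positive $s_1,\dots,s_n$. It is convex. Suppose that $\tS\in\M_\G$ has local entries $x$. Non-adjacent parents of a vertex have no common ancestor, so they are independent. Hence $M_v(x)$ is the covariance matrix of $(Y_{\pa(v)},Y_v)$, and $x\in\mathcal X$.

Conversely, each $x\in\mathcal X$ comes from exactly one $\tS\in\M_\G$. Indeed, suppose that the parameters of the vertices in $[v-1]$ have been chosen to match $x$. Then the parent block of $M_v(x)$ is the covariance matrix of $Y_{\pa(v)}$ and is positive definite. The entries $x_{uv}$ with $u\in\pa(v)$ now determine $\tilde\beta_v$. The entry $x_{vv}$ forces $\tilde\omega_v$ to be the Schur complement of the parent block, which is at least $s_v>0$.

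For fixed $x$ the best choice of $s_v$ is $\tilde\omega_v(x)$. By equations (\ref{eq:resid}) and (\ref{eq:chain}), the objective is then $2\KL(\tS\|\Sigma)$ plus a constant. It remains to show that $-\sum_v\log\tilde\omega_v(x)$ is strictly convex on $\mathcal X$. We have
\[
\tilde\omega_v(x)=\min_{\gamma\in\R^{\pa(v)}}\,(-\gamma^\top,1)\,M_v(x)\,(-\gamma^\top,1)^\top,
\]
with the unique minimizer $\gamma=\tilde\beta_v(x)$. So $\tilde\omega_v$ is concave and $-\log\tilde\omega_v$ is convex. Equality at the midpoint of $x$ and $x'$ requires $\tilde\omega_v(x)=\tilde\omega_v(x')$, by the strict concavity of the logarithm. It also requires the minimizer at the midpoint to be a minimizer at both ends, so that $\tilde\beta_v(x)=\tilde\beta_v(x')$. If this holds for all $v$, then $x=x'$. \qed

\subsection{Proof of Theorem \ref{thm:dich}}\label{app:dich}

Proposition~\ref{prop:convex} shows that (i) implies (ii), and (ii) implies (iii) because an optimum exists.

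Assume (iii). Let $\Sigma^k\to\Sigma$ in $\M_\G$, with optimal covariations $\tS^k$ and $\tS$. By equation (\ref{eq:bounds}) the $\tS^k$ lie in a compact set of positive definite matrices, and each of their limit points is a covariation for $\Sigma$. Comparing $\tS^k$ with the covariation $(\sigma^k_{jj}/\sigma_{jj})\tS$ shows that each limit point is optimal, and so equal to $\tS$. This proves (iv).

Finally suppose that (i) fails. Then some vertex $j$ has non-adjacent parents $u<w$ with a common ancestor. Let $o$ be their last common ancestor. Choose directed paths from $o$ to $u$ and to $w$, the first of which may be trivial. They meet only in $o$ and avoid $j$. Define $\Sigma^0\in\M_\G$ by giving the coefficient one to $u\to j$ and $w\to j$, the coefficient zero to all other edges, and conditional variance one to all vertices. Then
\begin{equation}\label{eq:trace}
\tr\bigl((\Sigma^0)^{-1}\tS\bigr)=\|Y_j-Y_u-Y_w\|^2+\sum_{v\neq j}\|Y_v\|^2 .
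\end{equation}

We claim that for large $t$ every optimal covariation for $\sigma^0_{jj}\mapsto t$ has $\ts_{uw}\neq0$. If $\ts_{uw}=0$, the trace (\ref{eq:trace}) is at least $\|Y_j-Y_u-Y_w\|^2+\|Y_u+Y_w\|^2\ge t/2$. Since $\phi(\lambda)\ge0.45\lambda-2$, the divergence is then at least $0.225\,t-2n$.

For comparison, put $c_u=c_w=1$, and $c_v=1/n$ at the other vertices of the two paths. Give $o$ the conditional variance $(c_os)^2$, give each edge $v\to v'$ of the paths the coefficient $c_{v'}/c_v$, and give $u\to j$ and $w\to j$ the coefficient $3/2$. Keep all other parameters. The coefficient of $\xi_o$ is then $c_vs$ in each $Y_v$ on the paths and $3s$ in $Y_j$, and no other coefficient depends on $s$. As $s\to\infty$ we get $\ts_{jj}=9s^2+O(1)$, while the trace (\ref{eq:trace}) is at most $(3+1/n)s^2+O(1)$ and the determinant in (\ref{eq:KL}) exceeds one. Choosing $s$ so that $\ts_{jj}=t$ gives a divergence of at most $t/5$ for large $t$. The claim follows.

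Fix such a $t$, put $\delta=t/\sigma^0_{jj}$, and suppose that a continuous optimal choice exists. Let $\Sigma^*$ be its value at $\Sigma^0$. Since $\sigma^*_{uw}\neq0$, the regression of $Y_w$ on its parents under $\Sigma^*$ is not zero. Hence $\sigma^*_{aw}\neq0$ for some $a\in\pa(w)$, and necessarily $a\notin\{u,w,j\}$.

Let $\Sigma^x$ be obtained from $\Sigma^0$ by giving $a\to w$ the coefficient $x$. The only non-zero off-diagonal entry in row $a$ of $(\Sigma^x)^{-1}$ is $-x$, in column $w$. Changing the sign of $Y_a$ turns a covariation $\tS$ for $\Sigma^x$ into another one, and by equation (\ref{eq:KL}) it adds $2x\ts_{aw}$ to the divergence. So every optimal covariation for $\Sigma^x$ has $x\ts_{aw}\ge0$. Letting $x\to0$ with $x\sigma^*_{aw}<0$ contradicts continuity. Thus (iv) implies (i). \qed

\subsection{Proofs of Lemma \ref{lem:radius} and Theorem \ref{thm:small}}\label{app:small}

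We begin with the lemma. Let $T\in\T$ and let $E\neq0$ be lower triangular. Put $X=ET^{-1}$ and $Q=T^{-\top}\Sigma_*^{-1}T^{-1}$. The matrix $Q$ has the same eigenvalues as $\Sigma_*^{-1}\Sigma(T)$. Up to a constant,
\[
f(T+xE)=\tfrac12\tr\bigl((I+xX)^{-\top}Q(I+xX)^{-1}\bigr)+\log\det(I+xX).
\]
The second derivative at $x=0$ is $\tr(X^\top QX)+2\tr(QX^2)-\tr(X^2)$. Let $[a,b]$ be the smallest interval containing $1$ and the eigenvalues of $Q$. Then $2Q-(a+b)I$ has operator norm at most $b-a$, so the second derivative is at least
\[
(2a-b)\tr(X^\top X)+(a+b-1)\tr(X^2).
\]
Since $X$ is triangular, $\tr(X^2)\ge0$. The bound is therefore positive if $b<2a$. If instead $b\ge2a$, then $x-1\ge\log x$ at $x=(a+b)/2$ gives
\[
f(T)\ge\phi(a)+\phi(b)\ge\frac12\log\frac{(a+b)^2}{4ab}\ge\frac12\log\frac98 .
\]
Hence the Hessian of $f$ is positive definite on the open set $\Omega=\{f<\frac12\log\frac98\}$.

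The set $\Omega_c=\{f\le c\}$ is compact and connected, being homeomorphic to a sublevel set of the convex function (\ref{eq:KL}). Consider the pairs in $\Omega_c\times\Omega_c$ whose connecting segment lies in $\Omega_c$. They form a non-empty closed set. This set is also relatively open: a nearby segment lies in $\Omega$, so $f$ is convex along it and is bounded by its values at the ends. By connectedness the set contains all pairs. So $\Omega_c$ is convex, which proves the lemma.

For the theorem, let $J=(e_ie_j^\top+e_je_i^\top)/(2\sqrt{\sigma_{ii}\sigma_{jj}})$ and $\Sigma_\theta=(\Sigma^{-1}-\theta J)^{-1}$. Let $\rho$ be the correlation of $Y_i$ and $Y_j$ under $\Sigma$. Apart from zeros, the eigenvalues of $J\Sigma$ are $\lambda_\pm=(\rho\pm1)/2$, and $|\lambda_+|+|\lambda_-|=1$. Thus $\Sigma_\theta$ is positive definite for $|\theta|\le2/5$. The convexity of $\phi$ and the inequality $\phi(1+|\theta|)\le\phi(1-|\theta|)$ give
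\[
\KL(\Sigma\|\Sigma_\theta)=\phi(1-\theta\lambda_+)+\phi(1-\theta\lambda_-)\le\phi(3/5)<0.056<\tfrac12\log\tfrac98 .
\]
By equation (\ref{eq:KL}), $L_\theta(\tS)=\KL(\tS\|\Sigma_\theta)-\KL(\Sigma\|\Sigma_\theta)$. The convexity claims now follow from the lemma with $\Sigma_*=\Sigma_\theta$.

Since $L_\theta(\Sigma)=0$, the function $L_\theta$ has a unique minimizer $\tS(\theta)$ on $\M_\G$. Among matrices with the same $(i,j)$ entry it is the unique minimizer of the divergence. It is continuous in $\theta$ by compactness and uniqueness. Adding the optimality inequalities for two values of $\theta$ shows that $\tau(\tS(\theta))$ is non-decreasing.

It remains to find, for $\theta=\pm2/5$, a point of $\M_\G$ with $L_\theta\le-w_j/50$. This gives $\pm\tau(\tS(\theta))\ge w_j/10$, and the intermediate value theorem completes the proof. If $i\in\pa(j)$, change only the coefficient of $i\to j$. By equation (\ref{eq:chain}) the divergence is $\tau^2/(2w_j)$, and $\tau=\pm w_j/5$ gives $L_\theta=-w_j/50$. If $i=j$, multiply $\beta_j$ and $\sqrt{\omega_j}$ by $1+h$. Then $\tau=2h+h^2$ and
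\begin{equation}\label{eq:scale}
\KL(\tS\|\Sigma)=h-\log(1+h)+\frac{h^2}{2w_j}.
\end{equation}
For $h=\pm w_j/5$ we have $h-\log(1+h)\le\frac58h^2$ and $h^2\le w_j/25$. Therefore
\[
L_\theta\le\Bigl(\frac58+\frac15\Bigr)h^2+\frac{w_j}{50}-\frac{2w_j}{25}\le-\frac{w_j}{50},
\]
as required. \qed

\subsection{Proof of Lemma \ref{lem:yes}}\label{app:yes}

Let $s$ solve the equations (\ref{eq:signs}). Set $U_l=s_lP+\mu\xi_{U_l}$ and $U_l'=s_lP'+\mu\xi_{U_l'}$. Each of these vertices contributes $O(1)+\phi(\mu^2)=O(m^2)$ to the sum (\ref{eq:chain}).

Put $z_k=s_l$ for the two tests belonging to $l$, and $z_k=0$ for the last $r$ tests. The terms in $P$ and $P'$ cancel in $B_k-z_kA_k$, and what remains has norm $O(\mu(\alpha+m))$. Hence $W\|B_k-z_kA_k\|=O(1/\Gamma)$. Now set
\[
F_k=g_k(C_k-Wz_kA_k)+\xi_{F_k},
\]
where $g_k=1$ for $k<q$ and $g_q=g$ is a bounded number chosen below. By induction $C_k-Wz_kA_k=mS+E_k$, where $E_k$ is independent of $S$ and differs by $O(k/\Gamma)$ in norm from
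\[
R_1+\dots+R_k+\xi_{F_1}+\dots+\xi_{F_{k-1}}.
\]
The noise bank is unchanged, so its covariance matrix is $I+o(1)$ in operator norm. Thus $\|E_k\|=O(\sqrt m)$, and each $F_k$ contributes $O(m^2)$ to (\ref{eq:chain}). The divergence is $O(m^3)$.

Finally $Z=(1+g)S+E$, where $E$ is independent of $S$ and $\|E\|=O(m^{-1/2})$. So $g=\delta-1$ gives $\ts_{SZ}=\delta\sigma_{SZ}$. Moreover $\ts_{ZZ}=(1+g)^2+o(1)$ is continuous in $g$. If $\delta<1$, it therefore equals $\delta\sigma_{ZZ}$ for some $g\in[-1,0]$. \qed

\subsection{Proof of Lemma \ref{lem:no}}\label{app:no}

\emph{Step 1: the rigid equations still hold approximately.}
Since $d\le4\phi(d)+2$, equation (\ref{eq:chain}) gives $\|u_v\|^2+d_v=O(n)$ for every $v$. So all roots and free vertices have norm $O(\sqrt n)$. Summing equation (\ref{eq:resid}) along a chain of partial sums shows that every rigid variable satisfies
\begin{equation}\label{eq:rigid}
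\|X-X^\circ\|=O(n^{3/2}\mu)\le\Gamma^{-10}.
\end{equation}
The roots remain independent under $\tS$. It follows that $S$, the entries of $R$ and all $A_k$ have norm $O(\sqrt n)$. For large $m$, these variables and $F_0,\dots,F_q$ thus have norm at most $\Gamma/2$, and $\|B_k\|\le\Gamma^2$.

\medskip\noindent
\emph{Step 2: the noise bank cannot be silenced.}
We claim that
\begin{equation}\label{eq:bank}
\|z^\top R\|\ge|z|/\Gamma\qquad\text{for all }z\in\R^{q+2}.
\end{equation}
Let $|z|=1$ and $\Lambda=\{l\in[L]:(Hz)_l^2\ge1/(2L)\}$. This set is not empty, because $|Hz|=1$. In case (a), four-wise independence shows that $L(Hz)_l^2$ has mean one and second moment at most three when $l$ is uniform on $[L]$. The Paley-Zygmund inequality then gives $\#\Lambda\ge L/12$.

Let $\bar d_l$ be the average of $d_v$ over block $l$. By (\ref{eq:rigid}), $z^\top R$ is within $\Gamma^{-9}$ of a combination of roots whose variance is $\sum_l(Hz)_l^2\bar d_l$. We apply the inequality of arithmetic and geometric means to the $M\,\#\Lambda$ roots of the blocks in $\Lambda$. Using $\log d\ge-1-2\phi(d)$ and equation (\ref{eq:chain}), we obtain
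\[
\sum_l(Hz)_l^2\bar d_l\ \ge\ \frac{\#\Lambda}{2L}\exp\Bigl(-1-\frac{2n\phi(\delta)}{M\,\#\Lambda}\Bigr).
\]
Recall that $n=O(LM)$. In case (a) the right-hand side is bounded below by a positive constant. In case (b) we have $L=O(m)$, and it is at least $2^{-O(m)}$. In both cases it exceeds $4/\Gamma^2$ for large $m$, which proves (\ref{eq:bank}).

\medskip\noindent
\emph{Step 3: some test fails.}
Let $x_l$ and $y_l$ be the coefficients of $P\to U_l$ and $P'\to U_l'$ under $\tS$. The orthogonal projections of $U_l$ and $U'_l$ onto the span of $P$ and $P'$ are $x_lP$ and $y_lP'$. In the basis $(P,P')$, the projections of the pairs $(A_k^\circ,B_k^\circ)$ therefore have the determinants
\[
y_l-x_l,\qquad1-x_ly_l,\qquad a_{k0}-a_k^\top x,
\]
according to the type of the test. Suppose that all of these are smaller than $1/\alpha$ in absolute value. Then $|x_l^2-1|<(1+|x_l|)/\alpha$, so that $|x_l-s_l|<1/\alpha$ for some $s_l\in\{-1,1\}$. By the definition of $\alpha$, every integer $a_k^\top s-a_{k0}$ is then smaller than one in absolute value. So $s$ solves (\ref{eq:signs}), contrary to the assumption.

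Fix a test $k$ whose determinant is at least $1/\alpha\ge1/\Gamma$ in absolute value. Let $\|A\wedge B\|=\|A\|\dist(B,\R A)$ denote the area spanned by two random variables, which is the square root of the determinant of their covariance matrix. Orthogonal projection does not increase areas, and $\|P\wedge P'\|\ge\Gamma^{-2}$ by (\ref{eq:bank}). Hence $\|A_k^\circ\wedge B_k^\circ\|\ge\Gamma^{-3}$. By Step 1, passing from the forms to $A_k$ and $B_k$ changes the area by $O(\Gamma^{-8})$. Since $\|A_k\|\le\Gamma/2$, we conclude that $\dist(B_k,\R A_k)\ge\Gamma^{-4}$.

\medskip\noindent
\emph{Step 4: the signal is lost at the failing test.}
The definition of $C_k$ and Step 1 now give
\[
\dist(C_k,\R A_k)\ge W\Gamma^{-4}-2\Gamma\ge\Gamma^6/2 .
\]
Under $\tS$ we have $F_k=gC_k+g'A_k+\sqrt{d_{F_k}}\,\xi_{F_k}$ for some $g$ and $g'$. Since $\|F_k\|\le\Gamma$, it follows that $|g|\le2\Gamma^{-5}$. The variables $A_k$, $B_k$ and $R_k$ have no common ancestor with $S$, so they are independent of it. Thus $|\langle S,C_k\rangle|\le\|S\|(\|F_{k-1}\|+\Gamma^{-10})\le\Gamma^2$, and
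\begin{equation}\label{eq:lost}
|\langle S,F_k\rangle|=|g\langle S,C_k\rangle|\le2\Gamma^{-3}.
\end{equation}

\medskip\noindent
\emph{Step 5: it cannot be recovered later.}
We show that $|\langle S,F_q\rangle|\le6/\Gamma$. For $k=q$ this follows from (\ref{eq:lost}), so let $k<q$. By (\ref{eq:rigid}), (\ref{eq:lost}) and the same independences, $|\langle S,C_{k+1}\rangle|\le3\Gamma^{-3}$.

Substitute the equations of $\tS$ into one another, stopping at $S$ and $R$. This writes each unknown, test and channel variable in the form
\[
X=c(X)\,S+z(X)^\top R+(\text{noise independent of }S\text{ and }R).
\]
The same holds for linear combinations of these variables, $S$ and $R$. The three terms are independent. Hence $\langle S,X\rangle=c(X)\|S\|^2$, and by (\ref{eq:bank}) the coefficient $\zeta(X)$ of $R_{k+1}$ satisfies $|\zeta(X)|\le\Gamma\|X\|$.

Neither $F_k$ nor $B_{k+1}$ is a descendant of $R_{k+1}$, so $\zeta(C_{k+1}^\circ)=1$. By (\ref{eq:rigid}), $\zeta(C_{k+1})\ge1-\Gamma^{-9}\ge1/2$. Let $\gamma$ be the sum, over all directed paths from $C_{k+1}$ to $F_q$, of the product of the edge coefficients under $\tS$. Every directed path to $F_q$ from $S$ or from $R_{k+1}$ passes through $C_{k+1}$. Therefore
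\[
c(F_q)=\gamma\,c(C_{k+1})\qquad\text{and}\qquad\zeta(F_q)=\gamma\,\zeta(C_{k+1}).
\]
The second identity gives $|\gamma|\le2\Gamma\|F_q\|\le2\Gamma^2$. The first then gives $|\langle S,F_q\rangle|=|\gamma\langle S,C_{k+1}\rangle|\le6/\Gamma$.

\medskip\noindent
\emph{Step 6: conclusion.}
By (\ref{eq:rigid}) and Step 5, $\langle S,Z-S\rangle=O(1/\Gamma)$ and $\|S\|^2=\bar d+O(1/\Gamma)$. Since $\Gamma\ge n$, the lemma follows from
\[
\ts_{SZ}=\|S\|^2+\langle S,Z-S\rangle\qquad\text{and}\qquad\ts_{ZZ}\ge\|S\|^2+2\langle S,Z-S\rangle.
\]
This completes the proof. \qed

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:main}}\label{app:main}

Take the network of Section~\ref{sec:construction}, with $j=Z$ and with $i=S$ or $i=Z$. If the equations (\ref{eq:signs}) have a solution, Lemma~\ref{lem:yes} bounds the optimum by $O(m^3)\le n^\eps$.

Suppose that they have none, and let $\tS$ be an optimal covariation. Its divergence is at most that of total covariation, so Lemma~\ref{lem:no} applies. For $i=S$ it gives $\bar d=\delta+o(1)$. For $i=Z$ and $\delta<1$ it gives $\bar d\le\delta+o(1)$, and $\phi$ is decreasing on $(0,1)$. In both cases equation (\ref{eq:chain}), Jensen's inequality and (\ref{eq:size}) yield
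\[
\KL(\tS\|\Sigma)\ge N\phi(\bar d)\ge(1-2\eps/3)\,n\bigl(\phi(\delta)-o(1)\bigr)\ge(1-\eps)\,n\phi(\delta).
\]

We check the restrictions. No vertex has more than $D+1$ parents. In case (a), $\tr\Sigma=O(nW^2)$ and $\tr\Sigma^{-1}=\sum_v(1+|\beta_v|^2)/\omega_v=O(nW^2/\mu^2)$, so $C=46$ suffices.

In case (b), split $[p]$ into the groups of at most $D$ consecutive indices used by the partial sums of $B_q$. For each group form a bag which contains $S$, $P$, $P'$ and the following vertices:
\begin{itemize}
\item the vertices $U_l$ and $U_l'$ of the group;
\item the vertices $A_k,B_k,C_k,F_k,R_k$ of their tests, and the vertex $F_{k-1}$ preceding the first of these tests;
\item the partial sums of $B_q$ before and after the group.
\end{itemize}
A last bag contains $S,P,P',Z,F_{q-1}$ and $A_q,B_q,C_q,F_q,R_q$. Arranged in a path, these bags have size $O(D)$ and cover all of the moral graph except the chains which compute $S$ and $R$. Since $H=I$, those chains are disjoint. Each has treewidth $O(D)$ and meets the rest in a single vertex. The treewidth is thus $O(D)$, and the theorem is proved.

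For the first part of the corollary, apply the theorem with $\eps/2$. A scheme violating the claim would distinguish the two cases on all large inputs, because the divergence of its output can be evaluated to within an additive constant in polynomial time. The second part follows from the theorem with $\eps/2$ and from equation (\ref{eq:bounds}).

For the third part take $(i,j)=(S,Z)$ and an integer $\eta$ between $n^\eps$ and $2n^\eps$. If (\ref{eq:signs}) has a solution, the maximum is at least $|\delta-1|\sigma_{SZ}$. Otherwise $N\phi(\bar d)\le\eta$ forces $|\bar d-1|=O(\sqrt{\eta/n})$, and by Lemma~\ref{lem:no} the maximum is $O(n^{(\eps-1)/2})$. The ratio of the two values exceeds $n^{1/2-\eps}$ for large $n$. \qed

\subsection{Proof of Theorem \ref{thm:nonedge}}\label{app:nonedge}

For a non-zero rational $p\times d$ matrix $A$, let $\nu=\max_{|x|=1}\bigl(\sum_b(Ax)_b^4\bigr)^{1/2}$ be the square of its $2\to4$ norm. \citet[Theorems 2.5 and 9.4]{BBHKSZ12} prove that this norm is NP-hard to approximate to relative error inverse polynomial in the dimension. They also prove that, under the Exponential Time Hypothesis, it has no constant-factor approximation in polynomial time. By the Cauchy-Schwarz inequality,
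\[
\nu=\max_{|x|=|y|=|z|=1}\psi(x,y,z),\qquad\text{where }\psi(x,y,z)=z^\top A^\top\diag(y)Ax .
\]

Let $\eta>0$ be a small rational, and rescale $A$ to have Frobenius norm at most $\eta$. Let $\nu_0\le\nu$ be the largest squared entry of $A$. Put $t=\eta^3\nu_0^4$ and define $r$ by $t=\nu r^3$, so that $r\le\eta\nu\le\eta$. We construct a directed and an undirected model in which $\Sigma=I+O(\eta)$ in operator norm and
\begin{equation}\label{eq:norm}
\opt_{ij}(\Sigma,t)=(1+O(\eta))\,\tfrac32r^2=(1+O(\eta))\,\tfrac32(t/\nu)^{2/3},
\end{equation}
with absolute constants. Since $\eta$ may be exponentially small, this proves the theorem. Both models have the vertices $i$ and $j$, two groups $X,X'$ of $d$ vertices and two groups $V,V'$ of $p$ vertices.

The DAG has all edges in $i\to X\to V$ and in $V'\to X'\to j$, together with the edges $V_b\to V_b'$ for $b\in[p]$. The coefficient matrices of $X\to V$ and $V'\to X'$ are $A$ and $A^\top$. All other coefficients are zero and all $\omega_v=1$. For $\tS$ in the model, let $x$, $y$ and $z$ be the coefficient vectors of $i\to X$, $V\to V'$ and $X'\to j$. If the divergence is $O(r^2)$, then $\tS=I+O(\eta)$. By equation (\ref{eq:chain}), the whole parameter vector has then moved by $O(r)$ in Euclidean norm. The entry $\ts_{ij}$ is $d_i$ times the product of the five coefficient matrices, so
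\begin{equation}\label{eq:cubic}
\ts_{ij}=\psi(x,y,z)+O(r^4)\qquad\text{and}\qquad\KL(\tS\|\Sigma)\ge(1-O(\eta))\,\frac{|x|^2+|y|^2+|z|^2}{2}.
\end{equation}

The undirected graph has the cliques $X\cup V$ and $X'\cup V'$, all edges between $i$ and $X$ and between $X'$ and $j$, and the edges between $V_b$ and $V_b'$. Under $\Sigma$ the variables $Y_i$, $Y_X$, $Y_V-AY_X$, $Y_{V'}-AY_{X'}$, $Y_{X'}$ and $Y_j$ are independent and standard. For $\tS$ in the model put $E=\Sigma^{-1}-\tS^{-1}$, and let $x$, $y$ and $z$ be the entries of $E$ on the three groups of edges outside the cliques. If the divergence is $O(r^2)$, then by equation (\ref{eq:KL}) it equals $(1+O(\eta))\tr(E^2)/4$. In the series $\tS=\sum_{k\ge0}(\Sigma E)^k\Sigma$, the $(i,j)$ entry vanishes for $k\le2$ and equals $\psi(x,y,z)$ for $k=3$. So (\ref{eq:cubic}) holds again.

In both models, if only $x$, $y$ and $z$ are changed and they have norm $O(r)$, then the second relation in (\ref{eq:cubic}) is an equality up to a factor $1+O(\eta)$. Note also that $r^4\le\eta t$. Scaling the three maximizers of $\psi$ to a suitable common length $(1+O(\eta))r$ therefore gives $\ts_{ij}=t$, and proves the upper bound in (\ref{eq:norm}). Conversely, an optimal covariation satisfies (\ref{eq:cubic}) and hence $|x||y||z|\ge(1-O(\eta))r^3$. The inequality of arithmetic and geometric means gives the lower bound. \qed

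\end{document}
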